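# One neighbour is enough to test the convexity of a density support

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the density is unknown, Aaron's test of convexity rescales the empty balls of a sample by a $k$-nearest-neighbour density estimate, with $k$ growing faster than $\log^{d+1}n$. We ask how small $k$ can be, and show that $k=1$ suffices. For every fixed $k$ the statistic has a Fréchet limit law, which is the same for all densities within a constant factor of a log-concave function. No continuity, positive lower bound or compact support is needed. The resulting test has asymptotically exact level and is consistent, and we find the exact order of the smallest spherical hole that it detects. For positive Hölder densities on a convex body, the interior version of the statistic is asymptotically distribution-free for every sequence $k_n$ between $1$ and a power of $n$.

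**Key words:** density support, convexity, maximal spacing, nearest neighbours, Voronoi cells.

# 1 Introduction, notation and hypotheses

## 1.1 Introduction

Let $\mathcal X_n=\{X_1,\dots,X_n\}$ be independent observations in $\mathbb R^d$, $d\ge2$, with law $\mu$, density $f$ and support $S$. A large empty ball in the convex hull $\mathcal H(\mathcal X_n)$ is evidence that $S$ is not convex, provided its size is measured against the local density.

Aaron [1] makes this precise as follows. Let $\rho_i$ be the distance from $X_i$ to its $k$-th nearest other observation, and let $\theta_d$ be the volume of the unit ball. Put $\hat f=k/(n\theta_d\rho_i^d)$ on the Voronoi cell $Vor(X_i)$, and

$$\Delta_n=\sup\{r:\ \mathcal B(x,r\hat f(x)^{-1/d})\text{ is empty for some }x\in\mathcal H(\mathcal X_n)\}.$$

The variant $\Delta_n^{int}$ requires the whole ball to lie in the hull.

The following is known about testing convexity when $f$ is unknown.

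- In [1], bounds on the $p$-values of these statistics are given when $f$ is smooth and bounded below on $S$, and $k/\log^{d+1}n\to\infty$. The simulations there are erratic for small $k$.
- Aaron, Cholaquidis and Fraiman [2] use a kernel estimator and extend Janson's limit theorem [11]. For Lipschitz densities bounded below on a compact support, they obtain an upper bound on the asymptotic level, but not its convergence. The method is adapted to $r$-convexity in [12].
- Delicado, Hernández and Lugosi [8] give a decision rule that is eventually correct for densities bounded below on a compact support. They also show that no rule has this property for all densities.

The spacing tests above all rely on the accuracy of $\hat f$. We ask whether this accuracy is needed: **how few neighbours can be used?** For fixed $k$ the estimator is inconsistent, and for $k=1$ the statistic $\Delta_n$ does not even tend to $0$ when $S$ is convex. Nevertheless:

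- For fixed $k$, the limit law is the same throughout a large class of densities with convex support (Theorem 1). To our knowledge, this gives the first convexity test for an unknown density with asymptotically exact level.
- The test is consistent, already for $k=1$ if the boundary is $\mathcal C^1$ (Theorem 2).
- For Hölder densities, exact asymptotic calibration remains possible when $k$ grows, including in the range considered in [1] (Theorem 3).

Our proofs use several known ideas. These are Poisson limits for close tuples of points [13], Lebesgue differentiation to remove the density from Voronoi limits [9], and the shifting of a grid [10]. For a stationary Poisson process, extremes of the inradius and of the circumradius of Voronoi cells are treated separately in [5], and small Delaunay angles in [6]. For $k=1$ our statistic is essentially the largest ratio of these two radii.

## 1.2 Hypotheses

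We use two null hypotheses, each of which implies that $S$ is convex.

- **(L)** There are a log-concave function $g$ and a constant $b$ such that $g\le f\le bg$.
- **(H)** $S$ is a convex body, and on $S$ the density is positive and Hölder continuous with exponent $a\in(0,1]$.

Hypothesis (L) covers every measurable density lying between two positive constants on a convex body, whatever its boundary. It also covers all log-concave densities, which may vanish at the boundary or have unbounded support.

For alternatives we use a local form of standardness.

- **(S)** For every compact set $K$ there is $c_0>0$ such that $\mu(\mathcal B(x,r))\ge c_0r^d$ for all $x\in S\cap K$ and $r\le1$.

## 1.3 Notation

A ball is *empty* if its interior contains no observation. We write $|E|$ for volume and "whp" for "with probability tending to one". The positive constants $c,C$ may change from line to line. Put

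$$R_i=\max_{y\in Vor(X_i)\cap\mathcal H(\mathcal X_n)}\|y-X_i\|,\qquad A_n=\max_i\frac{R_i}{\rho_i}.$$

Define $R_i^{int}$ and $A_n^{int}\le A_n$ in the same way, replacing $\|y-X_i\|$ by $\min\{\|y-X_i\|,d(y,\partial\mathcal H(\mathcal X_n))\}$. Then

$$n\theta_d\Delta_n^d=kA_n^d,\qquad n\theta_d(\Delta_n^{int})^d=k(A_n^{int})^d.$$

The *circumradius* of a Voronoi cell is the largest distance from its nucleus to one of its points.

# 2 Test for convexity with a fixed number of neighbours

In this section $k\ge1$ is fixed. We put $W_n=A_n^{dk}/n$ and $W_n^{int}=(A_n^{int})^{dk}/n$.

## 2.1 The limit law and the $p$-value

Large values of $A_n$ arise when $k+1$ observations nearly coincide and share out one ordinary Voronoi cell. The constant in the limit law describes this situation.

Let $\mathcal V$ be the Voronoi cell of the origin when it is added to a Poisson process of intensity one. Write $R(E)=\max_{u\in E}\|u\|$. For $z=(z_1,\dots,z_k)\in\mathbb R^{dk}$, with $z_0=0$, set

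$$\Gamma_j=\{u:\langle u,z_l-z_j\rangle\le0\text{ for }0\le l\le k\},\qquad \Phi(z,\mathcal V)=\max_{0\le j\le k}\frac{R(\mathcal V\cap\Gamma_j)}{\max_l\|z_l-z_j\|},$$

$$c_{d,k}=\frac1{(k+1)!}\int_{\mathbb R^{dk}}P(\Phi(z,\mathcal V)>1)\,dz .$$

In particular $c_{d,1}=\frac12\theta_d\,E[R(\mathcal V)^d]$.

**Theorem 1.** *We have $0<c_{d,k}<\infty$, and the following hold for every $w>0$.*

- *(i) Under (L), $P(W_n\le w)\to\exp(-c_{d,k}/w)$.*
- *(ii) For every density $f$, $\limsup P(W_n\le w)\le\exp(-c_{d,k}/w)$.*

*Both statements also hold for $W_n^{int}$.*

Consider the hypotheses

- $H_0$: $f$ satisfies (L),
- $H_1$: $S$ is not convex.

Take the critical region $\{\hat p_n\le\alpha\}$, where

$$\hat p_n=1-\exp(-c_{d,k}/W_n).$$

By (i), $\hat p_n$ is asymptotically uniform under $H_0$. By (ii), the asymptotic rejection probability is at least $\alpha$ for every density. The constant $c_{d,k}$ can be tabulated once by simulating $\mathcal V$.

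*Remark.* Under $H_0$, $n\Delta_n^d$ has order $n^{1/k}$. Thresholds of order $\log n$ therefore reject a convex support whp. This accounts for the spuriously small $p$-values seen in [1] for small $k$.

## 2.2 Power

**Theorem 2.** *The following hold for both $W_n$ and $W_n^{int}$.*

- *(i) If $S$ is not convex, (S) holds and $k\ge2$, then $W_n\to\infty$ in probability.*
- *(ii) The same is true for $k=1$ if, in addition, $\partial S$ is a $\mathcal C^1$ hypersurface.*
- *(iii) Let the sample be uniform on $\{\varepsilon_n\le\|x\|\le1\}$, where $\varepsilon_n\to0$. Put $m_n=n\varepsilon_n^d$ and $\beta=(d-1)/(d+1)$. Then $W_n\to\infty$ in probability if and only if*
$$m_n^{\,k+\beta}/n\to\infty .$$

*Remark.* For $k=1$, a single cell reaching into a fixed hole contributes only a term of order one to $W_n$, which is the size of the null fluctuations. The test succeeds because many cells reach into the hole. Their number has order $m_n^\beta$, like the number of vertices of a random polytope [3], and one of their nuclei has an unusually close neighbour.

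# 3 Test for convexity with any number of neighbours

By Theorem 2(iii), using more neighbours gives more power. We now let $k=k_n$ be any sequence of positive integers with $k_n=o(n)$. For a unit vector $e$ and $t>0$, put

$$v(t)=\frac{|\mathcal B(0,1)\setminus\mathcal B(te,t)|}{\theta_d},\qquad\psi(t)=\log\Big(1+\frac{t^d}{v(t)}\Big).$$

The function $v$ decreases continuously from $1$ to $1/2$, so $\psi$ is an increasing bijection of $(0,\infty)$.

Let $F_n$ be the distribution function of $A_n^{int}$ for a uniform sample in $[0,1]^d$, and let $t_{n,\alpha}$ be its $(1-\alpha)$-quantile. We test (H) against non-convexity with the critical region $\{A_n^{int}>t_{n,\alpha}\}$.

**Theorem 3.**

- *(i) Under (H), $k_n\psi(A_n^{int})/\log n\to1$ in probability.*
- *(ii) Assume (H), and $k_n=O(n^\gamma)$ for some $0<\gamma<a/(a+d)$. Then*
$$\sup_t|P(A_n^{int}\le t)-F_n(t)|\to0,$$
*and the level of the test tends to $\alpha$.*
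- *(iii) If, in addition to the assumptions of (ii), $k_n/\log^3n\to\infty$, then*
$$n\theta_d(\Delta_n^{int})^d-\log n-(d-1)\log\log n-\log\kappa_d$$
*converges to the standard Gumbel law, where $\kappa_d=\frac1{d!}\big(\sqrt\pi\,\Gamma(\frac d2+1)/\Gamma(\frac{d+1}2)\big)^{d-1}$.*
- *(iv) If $k_n\ge\log n$, the power tends to one against every density with non-convex support. If $k_n\ge2$, it does so against those satisfying (S).*

*Remark.* Point (i) locates the transition to the logarithmic scale of [1] at $k_n\asymp\log n$. In probability,

$$\frac{n\theta_d(\Delta_n^{int})^d}{\log n}\to\begin{cases}\infty&\text{if }k_n/\log n\to0,\\ \lambda\,\psi^{-1}(1/\lambda)^d&\text{if }k_n/\log n\to\lambda\in(0,\infty),\\ 1&\text{if }k_n/\log n\to\infty.\end{cases}$$

# 4 Conclusion

The density estimate in the spacing test does not have to be consistent. A fixed $k$ gives a calibrated test under very weak hypotheses, at the cost in power quantified in Theorem 2(iii). Our results are asymptotic, and we have not studied finite samples numerically. Two questions remain open.

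- At what rate does the level converge?
- For which growing $k_n$ is $\Delta_n$ itself distribution-free? Its balls may cross $\partial S$, so the boundary could matter.

# Appendices

Let $\mathcal P_n$ be a Poisson process with intensity $nf$. We use three standard facts.

- **(F1)** If $\mu(G_n)\to0$, then $\mathcal X_n\cap G_n$ and $\mathcal P_n\cap G_n$ can be coupled to agree whp. Indeed, the total variation distance between $\mathrm{Bin}(n,p)$ and $\mathrm{Poisson}(np)$ is at most $p$ [4].
- **(F2)** $P(\mathcal X_n\in\cdot)\le C\sqrt n\,P(\mathcal P_n\in\cdot)$, by conditioning on the number of points.
- **(F3)** Take at least $n/2$ observations, and $0<\delta\le1$. The probability that $\mathcal B(x,3r)$ contains an empty ball of radius $\delta r$ on which $f\ge\phi$ is at most $C\delta^{-d}\exp(-cn\phi\delta^dr^d)$. Indeed, such a ball contains a cube of a fixed grid of mesh $c\delta r$.

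## A Proof of Theorem 1

Let $D(z)$ be the diameter of $\{z_0,\dots,z_k\}$. The cones $\Gamma_j$ cover $\mathbb R^d$, so

$$R(\mathcal V)/D(z)\le\Phi(z,\mathcal V)\le2R(\mathcal V)/D(z).$$

The grid argument of (F3) gives $P(R(\mathcal V)>r)\le Ce^{-cr^d}$. Hence $0<c_{d,k}<\infty$. Since $\Phi$ is homogeneous of degree $-1$ in $z$, Fubini's theorem gives $P(\Phi(z,\mathcal V)=1)=0$ for almost every $z$.

Fix $w>0$ and put $t=(nw)^{1/(dk)}$, so that $\{W_n>w\}=\{A_n>t\}$.

### A.1 Clusters (point (ii))

**Lemma 1.** *Let $\omega\subset\mathbb R^d\setminus\{0\}$ be locally finite, let $\mathcal V$ be the cell of $0$ in $\omega\cup\{0\}$, and put $R=R(\mathcal V)$. Suppose that $\mathcal B(0,3R)\subset\mathcal H(\omega\cap\mathcal B(0,M))$, and that $z_0,\dots,z_k$ are distinct. For each $t$, take any finite configuration that agrees with $\omega\cup\{z_0/t,\dots,z_k/t\}$ in $\mathcal B(0,M)$. Let $R_j,R_j^{int},\rho_j$ refer to its point $z_j/t$. Then, as $t\to\infty$,*

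$$\max_j\frac{R_j}{t\rho_j}\to\Phi(z,\mathcal V),\qquad\max_j\frac{R_j^{int}}{t\rho_j}\to\Phi(z,\mathcal V).$$

*Proof.* Let $C_{j,t}$ be the cell of $z_j/t$. Suppose that $u_t\in C_{j,t}$, $\|u_t\|\le5R/4$ and $u_t\to u$ along a subsequence. As $M\ge3R$, we have $u\in\mathcal V$. The inequalities

$$2\langle u_t,z_l-z_j\rangle\le(\|z_l\|^2-\|z_j\|^2)/t$$

give $u\in\Gamma_j$. In particular $\|u\|\le R$, so convexity gives $C_{j,t}\subset\mathcal B(0,5R/4)$ for large $t$.

Conversely, let $u\in\mathcal V\cap\Gamma_j$ and $0<\lambda<1$. Then $\lambda u$ is interior to $\mathcal V$, so $z_j/t+\lambda u\in C_{j,t}$ for large $t$. Thus the circumradius of $C_{j,t}$ tends to $R(\mathcal V\cap\Gamma_j)$.

For large $t$, the balls centred in $C_{j,t}$ and passing through $z_j/t$ lie in $\mathcal B(0,3R)$, hence in the hull. So $R_j$ and $R_j^{int}$ both equal this circumradius. Finally, $t\rho_j=\max_l\|z_l-z_j\|$ for large $t$. □

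Fix $L>1$, and put $G=\{1/L\le f\le L\}$ and $f_L=f1_G$. A *cluster* is a set of $k+1$ observations in $G$ with diameter at most $Ln^{-1/d}/t$. Let $N_L$ count the clusters containing some $X_i$ with $R_i>t\rho_i$. Define $N_L^{int}$ likewise.

**Lemma 2.** *For every density $f$, both $N_L$ and $N_L^{int}$ converge in law to a Poisson variable with mean*

$$\lambda_L=\frac1{(k+1)!\,w}\int f_L(x)\int_{D(z)\le Lf(x)^{1/d}}P(\Phi(z,\mathcal V)>1)\,dz\,dx .$$

*Proof.* We show that the $q$-th factorial moment tends to $\lambda_L^q$.

Split a $q$-tuple of distinct clusters into the components of its intersection graph. A component involving $l$ observations contributes a factor $O(nt^{-d(l-1)})$ to the expected number of such tuples. This is $O(1)$ if $l=k+1$ and $o(1)$ if $l>k+1$. So only tuples of disjoint clusters matter.

Write the points of the $j$-th cluster as $x_j+s_jz_{jl}/t$, $0\le l\le k$, where $s_j=(nf(x_j))^{-1/d}$ and $z_{j0}=0$. The Jacobian for this cluster is $(nf(x_j))^{-k}/(nw)$. Up to a factor $1+o(1)$, the disjoint tuples contribute

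$$\frac1{((k+1)!\,w)^q}\iint\pi_n(x,z)\prod_{j=1}^q\Big[f_L(x_j)\,1_{\{D(z_j)\le Lf(x_j)^{1/d}\}}\prod_{l=1}^k\frac{f_L(x_j+s_jz_{jl}/t)}{f(x_j)}\Big]dz\,dx .$$

Here $\pi_n$ is the conditional probability, given these points, that all $q$ clusters are counted.

Take $x_1,\dots,x_q\in G$ to be distinct Lebesgue points of $f$ and $f_L$. The products over $l$ are bounded by $L^{2k}$, and tend to $1$ in $L^1(dz)$ on bounded sets.

Dilate the remaining observations by $1/s_j$ about $x_j$. The functions $f(x_j+s_j\,\cdot)/f(x_j)$ tend to $1$ in $L^1(\mathcal B(0,M))$. Hence, by (F1), the $q$ dilated configurations restricted to $\mathcal B(0,M)$ converge jointly in total variation to independent Poisson processes of intensity one. These satisfy the hypothesis of Lemma 1 with probability tending to one as $M\to\infty$. Therefore

$$\pi_n(x,z)\to\prod_jP(\Phi(z_j,\mathcal V)>1)$$

for almost every $z$. Dominated convergence completes the proof. □

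As $L\to\infty$, $\lambda_L\uparrow c_{d,k}/w$. Since $N_L^{int}\ge1$ implies $A_n\ge A_n^{int}>t$, point (ii) follows.

### A.2 Boundary and tails (point (i))

Point (i) follows from Lemma 2, point (ii) and the next lemma.

**Lemma 3.** *Under (L), $\lim_{L\to\infty}\limsup_nP(A_n>t,\ N_L=0)=0$.*

*Proof.* A log-concave function with finite positive integral satisfies $g(x)\le Ce^{-c\|x\|}$ [7, Lemma 1], and is bounded below by a positive constant on some ball $B_0$. So the convex set $K_n=\{g\ge n^{-2}\}$ contains $B_0$ for large $n$ and has diameter $O(\log n)$. It contains $\mathcal H(\mathcal X_n)$ whp, because

$$\mu(K_n^c)\le bn^{-3/2}\int g^{1/4}.$$

For $x\in K_n$ and $r\le\operatorname{diam}K_n$, let $p_n(x,r)$ be the probability that $n-k-1$ observations leave empty some ball $\mathcal B(y,r)$ with

$$y\in K_n,\qquad\|y-x\|\le(1+2/t)r .$$

Put $p_n=0$ otherwise, and write $s(x)=(ng(x))^{-1/d}$.

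*Step 1: a bound valid everywhere.* Given such a ball, set $\lambda=1/\log n$ and $y'=x+\lambda(y-x)$. For large $n$ we have $2/t\le\lambda/2$, so $\mathcal B(y',\lambda r/2)\subset\mathcal B(y,r)$. As $g$ is log-concave and bounded,

$$g(y')\ge g(x)^{1-\lambda}n^{-2\lambda}\ge cg(x).$$

Apply to $B_0$ the homothety with centre $y'$ and ratio $\lambda r/(2\operatorname{diam}K_n)$. The image lies in $\mathcal B(y',\lambda r/2)$ and has radius at least $cr/\log^2n$. On it, $g\ge\min\{g(y'),\inf_{B_0}g\}\ge cg(x)$. With $\Lambda=\log^{2d}n$, (F3) gives

$$p_n(x,us(x))\le C\Lambda\exp(-cu^d/\Lambda),\qquad u>0.\tag{1}$$

*Step 2: a better bound at most points.* Let $h=n^{-1/(4d)}$. Call $x$ *good* if $g(x)\ge n^{-1/2}$ and $g\ge g(x)/2$ on $\mathcal B(x,h)$. For good $x$ and large $n$,

$$p_n(x,us(x))\le Ce^{-u},\qquad u>0.\tag{2}$$

If $us(x)\le h/3$, this follows from (F3) with $\delta=1$. Otherwise $u\ge n^{1/(4d)}/3$, and it follows from (1) because $d\ge2$.

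The points that are not good carry little mass. First,

$$\int_{\{g<n^{-1/2}\}}g\le n^{-1/4}\int g^{1/2}.$$

Next, $\mathcal B(x,h)$ lies in the convex hull of the points $x\pm\sqrt d\,he_j$, where the $e_j$ are the coordinate vectors. If $g<g(x)/2$ somewhere on this ball, the same holds at one of these points, and so

$$g(x)\le2\sum_{j,\pm}|g(x)-g(x\pm\sqrt d\,he_j)|.$$

On each line $g$ is unimodal, so its variation is at most twice its supremum. With the exponential bound on $g$, this shows that the right-hand side has integral $O(h)$. Thus

$$\int_{\{x\text{ not good}\}}g\le Ch.\tag{3}$$

*Step 3: counting.* Take $L\ge\sup f$. Suppose that $\mathcal X_n\subset K_n$, $R_i>t\rho_i$ and $N_L=0$. Let $I$ consist of $X_i$ and its $k$ nearest neighbours. Then $I$ is not a cluster.

Put $r=t\operatorname{diam}(I)/2$, so that $r<R_i$. The convex set $Vor(X_i)\cap\mathcal H(\mathcal X_n)$ has a point $y$ at distance $r$ from $X_i$. The ball $\mathcal B(y,r)$ is empty, and every point of $I$ is within $(1+2/t)r$ of $y$.

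Let $x$ be a point of $I$ at which $g$ is largest, and write the others as $x+2s(x)z_l/t$. Then $r=s(x)D(z)$, and $f\le bg(x)$ on $I$. Since $I$ is not a cluster, either $2D(z)>Lg(x)^{1/d}$, or $f<1/L$ at some point of $I$.

There are at most $n^{k+1}$ choices of indices, and the Jacobian is $2^{dk}(ng(x))^{-k}/(nw)$. The union bound gives

$$P(A_n>t,\ N_L=0)\le o(1)+\frac Cw\iint g(x)\,p_n\big(x,s(x)D(z)\big)\,\chi_L(x,z)\,dz\,dx,$$

where

$$\chi_L(x,z)=1_{\{2D(z)>Lg(x)^{1/d}\}}+\min\{1,1/(Lg(x))\}.$$

By (1) and (3), the points that are not good contribute $O(h\Lambda^{k+1})=o(1)$. By (2), the good points contribute at most $C\iint g(x)e^{-D(z)}\chi_L\,dz\,dx$. This does not depend on $n$, and tends to $0$ as $L\to\infty$ by dominated convergence. □

## B Proof of Theorem 2

Suppose $S$ is not convex. The open set $U=\operatorname{int}\mathcal H(S)\setminus S$ is non-empty, since otherwise the closed set $S$ would contain $\mathcal H(S)$. Every compact subset of $U$ is interior to the hull of finitely many points of $S$, so it lies in $\mathcal H(\mathcal X_n)$ whp.

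### B.1 One long cell (point (i))

**Lemma 4.** *If $S$ is not convex and $k=o(n)$, then $A_n^{int}\to\infty$ in probability. If (S) also holds, then $(A_n^{int})^d\ge cn/(k+\log n)$ whp.*

*Proof.* Fix $\mathcal B(y,\sigma)\subset U$. Whp the observation $X_i$ nearest to $y$ has $R_i^{int}\ge\sigma$ and lies in $K=\mathcal B(y,d(y,S)+1)$.

Suppose that $\mu(\mathcal B(x,r))\ge C(k+\log n)/n$ for all $x\in S\cap K$, with $C$ large. Chernoff's inequality and a union bound then give $\rho_i\le r$ whp. By compactness, the supposition holds eventually for every fixed $r>0$. Under (S) it holds with $r^d=C'(k+\log n)/n$. □

For fixed $k\ge2$ this gives $W_n^{int}\ge cn^{k-1}/\log^kn$ whp, which proves (i).

### B.2 Many long cells (point (ii))

In the next lemma $k$ and $c_0$ are fixed. Everything else, including $\mu$, may depend on $n$.

**Lemma 5.** *For $1\le j\le J$, let $B_j$ be a ball with centre $y_j$ and $\mu(B_j)=1/n$. Let $G_j$ be the $2n^{-1/d}$-neighbourhood of $B_j\cap S$. Assume that:*

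- *the $G_j$ are disjoint, and $\mu(\bigcup_jG_j)\to0$;*
- *$\mu(\mathcal B(x,r))\ge c_0r^d$ for $x\in B_j\cap S$ and $r\le n^{-1/d}$;*
- *whp all the balls $\mathcal B(y_j,\sigma)$ lie in $\mathcal H(\mathcal X_n)\setminus S$.*

*Then, for $0<\eta\le1$ and some $c=c(c_0,k)>0$,*

$$P\big((A_n^{int})^d<n(\sigma/2)^d/\eta\big)\le\exp(-cJ\eta^k)+o(1).$$

*Proof.* Put $r=(\eta/n)^{1/d}$. Let $E_j$ be the event that the point nearest to $y_j$ lies in $B_j$ and has $k$ other points within distance $2r$. Together with the third assumption, $E_j$ implies $A_n^{int}\ge\sigma/(2r)$. It depends only on the points in $G_j$. By (F1) we may work with $\mathcal P_n$, for which the $E_j$ are independent.

Split $\mathcal P_n$ into two independent processes of intensity $nf/2$. With probability $e^{-1/2}/2$, the first has exactly one point $x$ in $B_j$. Given this, with probability at least $c\eta^k$ the second has no point in $B_j\setminus\mathcal B(x,r)$ and at least $k$ points in $\mathcal B(x,r)$. In that case $E_j$ occurs. □

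Now let $k=1$ and let $\partial S$ be $\mathcal C^1$. If $p$ is a point of $S$ nearest to $y\in U$, then $y$ lies on the normal line at $p$. Countably many lines cannot cover $U$, so uncountably many points $p$ occur. Replacing $y$ by $(y+p)/2\in U$ makes $p$ its only nearest point.

Hence there are $\sigma>0$ and infinitely many such pairs $(y_j,p_j)$ with the $p_j$ distinct, $\mathcal B(y_j,\sigma)\subset U$ and $\|p_j\|\le1/\sigma$. As $n\to\infty$, $B_j\cap S$ shrinks to $p_j$. So Lemma 5 applies for each fixed $J$, with $c_0$ independent of $J$, and gives

$$\limsup_nP\big(W_n^{int}<(\sigma/2)^d/\eta\big)\le e^{-cJ\eta}.$$

Letting $J\to\infty$ and then $\eta\to0$ proves (ii).

### B.3 A small hole (point (iii))

Write $\varepsilon=\varepsilon_n$ and $m=m_n$.

*Sufficiency.* Suppose $m^{k+\beta}/n\to\infty$. For a unit vector $e$, put $y=\varepsilon e/2$. For $x\in S$,

$$\|x-y\|^2=\tfrac12\|x\|^2+\tfrac12\|x-\varepsilon e\|^2-\tfrac14\varepsilon^2\ge\tfrac14\varepsilon^2+\tfrac12\|x-\varepsilon e\|^2 .$$

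For $s\le\varepsilon$, the ball with centre $y$ and squared radius $\varepsilon^2/4+4s^2$ therefore meets $S$ only in $\mathcal B(\varepsilon e,3s)$. It contains the cylinder

$$\{(\varepsilon+h)e+\xi:\ 0\le h\le s^2/\varepsilon,\ \xi\perp e,\ \|\xi\|\le s\}\subset S .$$

Take $s=C\varepsilon m^{-1/(d+1)}$ with $C$ large. Then the cylinder has mass at least $1/n$, and $s\ge n^{-1/d}$. The set $G_j$ attached to $y$ in Lemma 5 thus lies in $\mathcal B(\varepsilon e,5s)$.

So Lemma 5 applies with $\sigma=\varepsilon/4$ and $J\ge c(\varepsilon/s)^{d-1}\ge cm^\beta$. Choose $\eta^k=\lambda/J$ with $\lambda$ fixed. With probability at least $1-e^{-c\lambda}-o(1)$, we get $W_n^{int}\ge cm^{k+\beta}/(\lambda n)$. Since $\lambda$ is arbitrary, $W_n^{int}\to\infty$ in probability.

*Necessity.* It is enough to prove that

$$P(W_n>w)\le\frac Cw\Big(1+\frac{m^{k+\beta}}n\Big).\tag{4}$$

Consider the cell of $x\in S$ among $n-k-1$ observations, intersected with $\mathcal B(0,1)$, and let $R'(x)$ be its circumradius. Deleting the $k$ neighbours of a point only enlarges its cell. With $t^{dk}=nw$, the union bound gives

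$$P(W_n>w)\le Cn^{k+1}\int_SE\Big[\Big(\frac{R'(x)}t\Big)^{dk}\Big]dx\le\frac{Cn^k}w\int_0^2r^{dk-1}\int_SP(R'(x)>r)\,dx\,dr.\tag{5}$$

If $R'(x)>r$, there is a unit vector $u$ such that $\mathcal B(x+ru,r)$ is empty and has its centre in $\mathcal B(0,1)$. This ball contains a ball of radius $r/2$ lying in $\mathcal B(0,1)$.

Put $h=\|x\|-\varepsilon$. If $h\ge2r$ or $r\ge8\varepsilon$, the latter ball contains a ball of radius $r/8$ lying in $S$. Then (F3) gives $P(R'(x)>r)\le Ce^{-cnr^d}$.

Otherwise $h<2r<16\varepsilon$. Let $Q$ be the centred ellipsoid with semi-axis $h/4$ along $x$ and semi-axes $\sqrt{hr}/2$ orthogonal to $x$. Then $x+Q\subset S$, and for $\xi\in Q$,

$$\frac{\|\xi\|^2}{2r}\le\frac h8\le\frac12\max_Q\langle\cdot,u\rangle .$$

So there is no observation $x+\xi$ with $\xi\in Q$ and $\langle\xi,u\rangle>\frac12\max_Q\langle\cdot,u\rangle$. After mapping $Q$ linearly onto the unit ball, this region becomes a cap of height $1/2$. The grid argument of (F3) gives

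$$P(R'(x)>r)\le Ce^{-cn|Q|}\le C\exp\big(-cnh^{(d+1)/2}r^{(d-1)/2}\big).$$

Integrating over $x$,

$$\int_SP(R'(x)>r)\,dx\le Ce^{-cnr^d}+C\varepsilon^{d-1}n^{\beta-1}r^{-\beta}1_{\{r<8\varepsilon\}}.$$

Substituting into (5) and using $d-1-\beta=d\beta$ gives (4). □

## C Proof of Theorem 3

Assume (H) until the proof of (iv). By convexity there is $M$ such that every ball $\mathcal B(x,r)$ with $x\in S$ and $r\le\operatorname{diam}S$ contains a ball of radius $r/M$ lying in $S$.

Put $r_n=C_0((k+\log n)/n)^{1/d}$ with $C_0$ large. Let $\mathcal G_n$ be the event that:

- every ball of radius $r_n$ centred in $S$ contains at least $k+1$ observations;
- all distances between observations are at least $n^{-3/d}$.

A net, Chernoff's inequality and a union bound show that $\mathcal G_n$ holds whp.

On $\mathcal G_n$ we have $n^{-3/d}\le\rho_i\le r_n$ and $R_i\le r_n$. Moreover, every $y$ with $d(y,S^c)>r_n$ lies in the hull. Otherwise a separating direction $u$ would give a ball $\mathcal B(y+r_nu,r_n)$ without observations. Since cells are convex, it follows that on $\mathcal G_n$

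$$d(X_i,S^c)\ge5r_n\ \Longrightarrow\ R_i^{int}\text{ is the circumradius of }Vor(X_i).\tag{6}$$

### C.1 First order (point (i))

**Lemma 6.** *For each $\eta\in(0,1)$ there is $C$ such that, for large $n$, all $x\in S$ and all $t>0$,*

$$P(\mathcal G_n,\ R_1^{int}>t\rho_1\mid X_1=x)\le C\log n\;e^{-(1-\eta)k\psi(t)}.$$

*Proof.* On this event put $s=t\rho_1\le r_n$. There is $y=x+ru$ in the cell of $x$, with $\|u\|=1$ and $r>s$, such that $\mathcal B(y,s)\subset S$. All balls $\mathcal B(x+r'u,r')$ with $r'\le r$ are empty.

There is also an empty ball of radius $s$, contained in $S$ and centred within $2Ms$ of $x$. If $r\le Ms$, take $\mathcal B(y,s)$. Otherwise take one inside $\mathcal B(x+Msu,Ms)$, whose centre is in $S$.

Fix a small $\delta>0$. Choose $\rho\in(1+\delta)^{\mathbb Z}$ with $\rho\le\rho_1<(1+\delta)\rho$. Choose $u'$ within $\delta$ of $u$ in a fixed finite net of the unit sphere. The $k$ neighbours of $x$ avoid the interior of $\mathcal B(x+t\rho u,t\rho)$, so they lie in

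$$F=x+\rho\Big\{\xi:\ 0<\|\xi\|\le1+\delta,\ \Big\langle\frac\xi{\|\xi\|},u'\Big\rangle\le\frac{\|\xi\|}{2t}+\delta\Big\}.$$

Also, for some $\zeta$ in a fixed finite $\delta$-net of $\mathcal B(0,4M)$, the open ball $E$ with centre $x+t\rho\zeta$ and radius $(1-\delta)t\rho$ is empty and lies in $S$. There are $O(\log n)$ possible pairs $(E,F)$.

A coordinate of a uniform point on the sphere has a uniformly continuous distribution function. Hence $|F|/(\theta_d\rho^d)\to v(t)$ as $\delta\to0$, uniformly in $t$. Both sets lie within $Cr_n$ of $x$, where $f/f(x)\to1$ uniformly on $S$. For small $\delta$ and large $n$, it follows that

$$\mu(E)/\mu(F)\ge(1-\eta)t^d/v(t).$$

If $E$ is empty and $F$ contains $k$ of $X_2,\dots,X_n$, then the first $k$ of these observations to fall in $E\cup F$ all avoid $E$. This has probability at most $(1+\mu(E)/\mu(F))^{-k}$. By concavity of the logarithm, that is at most $e^{-(1-\eta)k\psi(t)}$. □

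**Lemma 7.** *If $\eta\in(0,1)$ and $k\psi(t)=(1-\eta)\log n$, then $A_n^{int}\ge t$ whp.*

*Proof.* Fix a closed cube $K\subset\operatorname{int}S$. Passing to subsequences, it suffices to treat two cases.

*Case $k\le\log^2n$.* Split $\mathcal P_n$ into independent processes $\mathcal P'$ and $\mathcal P''$, with intensities $\epsilon nf$ and $(1-\epsilon)nf$, where $\epsilon=\log^{-3}n$. For $x\in K$, define $\rho$ by

$$(1-\epsilon)nf(x)\theta_d\rho^d\,(v(t)+t^d)=k,$$

and put $E_x=\mathcal B(x+t\rho e,t\rho)$ and $F_x=\mathcal B(x,\rho)\setminus E_x$.

These sets lie within $C(\log^2n/n)^{1/d}$ of $x$, so on them $f/f(x)=1+o(1/k)$. The probability that $\mathcal P''$ has no point in $E_x$ and exactly $k$ points in $F_x$ is therefore

$$(1+o(1))\frac{e^{-k}k^k}{k!}\,e^{-k\psi(t)}\ge\frac{cn^{\eta-1}}{\log n}.$$

Pack $K$ with $cn/\log^2n$ disjoint cubes of volume $C\log^2n/n$. Take $C$ so large that a cube contains $E_x\cup F_x$ whenever $x$ is in its central half. With probability at least $c/\log n$, a given cube has exactly one point $x$ of $\mathcal P'$, and $x$ is in its central half. If the above event for $\mathcal P''$ also occurs, the cell of $x$ has circumradius at least $t\rho$, and $x$ has $k$ neighbours within distance $\rho$.

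The cubes are independent, so they all fail with probability at most $\exp(-cn^\eta/\log^4n)$. Now apply (F2) and (6).

*Case $k>\log^2n$.* Here $t\to0$ and $kt^d\sim(1-\eta)\log n$. Pack $K$ with $cn/\log n$ disjoint balls of mass $(1-\eta/2)\log n/n$. By (F2), one of them is empty whp. Let $X_i$ be the observation nearest to its centre.

By (6) and continuity of $f$, whp

$$nf(X_i)\theta_d(R_i^{int})^d\ge(1-\eta/2-o(1))\log n .$$

Chernoff's inequality and a union bound give $nf(X_i)\theta_d\rho_i^d\le(1+\eta/4)k$ whp. Since $(1-\eta/2)/(1+\eta/4)>1-\eta$, we get $R_i^{int}\ge t\rho_i$ whp. □

Lemma 7 is the lower bound in (i). For the upper bound, sum Lemma 6 over the observations, with $k\psi(t)=(1+3\eta)\log n$ and $\eta$ small.

### C.2 Independence of the density (point (ii))

Choose $\gamma<\gamma'<a/(a+d)$, so that $\gamma'<1/3$. Put $\nu=n^{\gamma'}$ and $\ell_0=(\nu/n)^{1/d}\log n$. Then $\nu\ell_0^a\to0$.

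*Step 1: the boundary does not contribute.* Let $X_*$ be the first observation attaining $A_n^{int}$, and let $k\psi(t)=(1-\eta)\log n$. By Lemma 6, the probability that $\mathcal G_n$ holds and some $X_i$ within $\sqrt d\,\ell_0$ of $S^c$ has $R_i^{int}>t\rho_i$ is at most $C\ell_0n^{2\eta}\log n$. This tends to zero for small $\eta$. By (i), $d(X_*,S^c)>\sqrt d\,\ell_0$ whp.

*Step 2: cubes of nearly equal mass.* Take a uniformly shifted grid of boxes of side $\ell_0$, and keep the boxes contained in $S$. In a kept box with centre $x$, take an independently and uniformly shifted grid of side $\ell=(\nu/(nf(x)))^{1/d}$. Keep the cubes of this grid that are contained in the box.

Let $\mathcal Q$ be the family of all kept cubes. Uniformly in the shifts, they cover mass $1-o(1)$, and each has mass $(1+o(1))\nu/n$. Hence $\#\mathcal Q\sim n/\nu$.

The *core* of a cube is the set of its points at distance at least $\ell/\log n$ from its boundary. A fixed point at distance more than $\sqrt d\,\ell_0$ from $S^c$ falls in a core with probability $1-O(1/\log n)$ over the shifts. By Step 1 and Fubini's theorem, we can fix the shifts for each $n$ so that $X_*$ lies in a core whp.

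For a configuration $\omega$, let $Z(Q,\omega)$ be the largest ratio of circumradius to $k$-th neighbour distance among the points in the core of $Q$. Both quantities are computed in $\omega\cap Q$. Put $Z=0$ if the core has no point or $Q$ has at most $k$ points. Since $r_n=o(\ell/\log n)$, on $\mathcal G_n$ these ratios equal $R_i^{int}/\rho_i$, by (6). Thus, whp,

$$A_n^{int}=Z_n,\qquad\text{where }Z_N=\max_{Q\in\mathcal Q}Z(Q,\mathcal X_N).$$

*Step 3: Poissonisation.* Order $\mathcal Q$, and let $N<N'$ both lie within $\sqrt n\log n$ of $n$.

If $Z_{N'}<Z_N$, the first cube attaining $Z_N$ receives a new point. This has probability $O((N'-N)\nu/n)=o(1)$.

If $Z_{N'}>Z_N$, the first cube attaining $Z_{N'}$ contains one of the last $N'-N$ points. That cube is a symmetric function of $X_1,\dots,X_{N'}$, and whp no cube contains more than $3\nu$ of them. By exchangeability, the probability is again $o(1)$.

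Both bounds are uniform in $N,N'$. So $Z_n$ can be coupled to equal $\max_QZ(Q,\mathcal P_n)$ whp.

*Step 4: comparison.* Let $q_n(t)=P(Z(Q,\Pi)>t)$, where $\Pi$ is a homogeneous Poisson process with $\nu$ expected points in $Q$. Since $Z$ is invariant under translations and dilations, $q_n$ depends neither on $Q$ nor on $f$.

On $Q\in\mathcal Q$, the ratio of the intensities of $\mathcal P_n$ and $\Pi$ is $1+O(\ell_0^a)$. On configurations with at most $2\nu$ points, their likelihood ratio is therefore $\exp(O(\nu\ell_0^a))=1+o(1)$. Uniformly in $Q$ and $t$,

$$P(Z(Q,\mathcal P_n)>t)=(1+o(1))\,q_n(t)+O(e^{-c\nu}).$$

Multiplying the complementary probabilities over the independent cubes gives

$$\sup_t\big|P(A_n^{int}\le t)-\exp(-nq_n(t)/\nu)\big|\to0 .$$

The uniform law on $[0,1]^d$ satisfies (H) with the same $a$, so $F_n$ has the same approximation.

Finally, by Step 1 and (6), whp $A_n^{int}$ is the radius of the sphere through $d+1$ observations, divided by the distance between two observations. The square of each such ratio is a non-constant rational function of the sample, so its law has no atom. The largest jump of $F_n$ thus tends to $0$, and the level tends to $\alpha$. □

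### C.3 The Gumbel limit and consistency (points (iii) and (iv))

For (iii), point (ii) lets us assume that the sample is uniform on $[0,1]^d$. Let $V_n$ be the largest volume of an empty ball in the cube. Janson's theorem [11] states that

$$nV_n-\log n-(d-1)\log\log n-\log\kappa_d$$

converges to the standard Gumbel law. In particular $V_n\ge\log n/n$ whp.

Consider a ball in the cube of volume at least $\log n/n$, centred within $6r_n$ of the boundary. It contains one of $O(nr_n)$ fixed balls of volume $(1-\eta)\log n/n$. The probability that one of these is empty is $O(r_nn^\eta)$, which tends to zero for small $\eta$. By (6), whp some $X_i$ at distance at least $5r_n$ from the boundary has $\theta_d(R_i^{int})^d=V_n$. No observation has a larger value.

Since $k/\log^3n\to\infty$, Chernoff's inequality gives, whp,

$$n\theta_d\rho_i^d/k\ge1-o(1/\log n)\quad\text{for all }i.$$

It also gives the upper bound $1+o(1/\log n)$ for all $X_i$ at distance at least $5r_n$ from the boundary. Therefore $k(A_n^{int})^d-nV_n\to0$ in probability, which proves (iii).

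For (iv), apply (i) to the cube and use $\psi(t)\ge\log(1+t^d)$. This gives

$$t_{n,\alpha}^d\le n^{(1+o(1))/k}.$$

If $k\ge\log n$, the critical value is bounded, while Lemma 4 gives $A_n^{int}\to\infty$ for every non-convex support. If $2\le k<\log n$, then $t_{n,\alpha}^d\le n^{1/2+o(1)}$, while under (S) Lemma 4 gives $(A_n^{int})^d\ge cn/\log n$ whp. In both cases the power tends to one. □
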